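# Nearly Optimal Mean-Squared Error Rates for Nonconvex Bayesian Inference with Lipschitz Likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based samplers are often judged by the mean-squared error (MSE) of a posterior average. For variance-reduced Hamiltonian Monte Carlo, Li et al. (2018) gave MSE bounds of order $T^{-4/5}$ after $T$ iterations. Their log-likelihood has $n$ smooth, $G$-Lipschitz, possibly nonconvex terms, and they make further assumptions on a Poisson equation. We determine how good such a bound can be without those further assumptions, when the data come from the model itself. For Bayesian classification with a Gaussian prior, every algorithm that queries the likelihood at $T\le e^{cn}$ points has MSE at least $cT^{-C/(G\sqrt n)}$ on some model. We also give an algorithm that attains this exponent in every dimension, up to a factor $O(\sqrt{\log(nG^2)})$. The exponent of the Hamiltonian diffusion is only $O(1/(nG^2))$, whatever the friction. At constant accuracy the query complexity is therefore $\exp(\tilde\Theta(G\sqrt n))$, far below the known worst-case cost $\exp(n^2G^2/8)$ for Lipschitz log-likelihoods.

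## 1 Introduction

Stochastic gradient versions of Langevin dynamics and Hamiltonian Monte Carlo (HMC) are standard methods for computing posterior expectations on large datasets (Welling and Teh, 2011; Chen et al., 2014). Dubey et al. (2016) added variance reduction to the former, and Li et al. (2018) did the same for the latter.

The analysis of Li et al. needs no convexity. Each of the $n$ negative log-likelihood terms is $L$-smooth and $G$-Lipschitz. With step size $h$ and batch size $b$, their Theorems 5 and 6 give
$$\mathbb E(\hat\phi-\bar\phi)^2\lesssim \frac{n^2G^2}{bT}+\frac1{Th}+h^4, \tag{1}$$
and variance reduction may shrink the first term further. The choice $h=T^{-1/5}$ yields the rate $T^{-4/5}$. The hidden constant comes from assumptions on the solution of a Poisson equation. It is natural to ask what rate follows from the Lipschitz and smoothness conditions alone, if any algorithm may be used.

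For an adversarial likelihood, the cost of sampling is known. The log-likelihood is $nG$-Lipschitz, and one sample costs about $\exp(n^2G^2/8)$ queries (arXiv:2612.35381). In the setting of Li et al., however, the data follow the model. The difficulty is then different. A hard example cannot hide a mode wherever it likes, because the data must carry enough information to create that mode.

The following calculation suggests the right scale. Put $B=nG^2$. If Gaussian space is cut into $e^s$ equally likely cells, typical points lie within distance $O(1/\sqrt s)$ of a boundary. A $G$-Lipschitz predictor that treats the cells independently then has amplitude about $G/\sqrt s$. So $n$ observations carry about $B/s$ nats, and they can single out one cell only when $s\lesssim\sqrt B$. We show that this scale governs the whole problem.

### 1.1 Our contribution

1. We prove that no algorithm has an MSE exponent better than $O(1/\sqrt B)$ for budgets $T\le e^{cn}$ (Theorem 1). Thus a bound such as (1) needs a prefactor $e^{\Omega(n)}$ to hold over the class (Corollary 1). With $G$ and $L$ both fixed, constant accuracy still requires $\exp(\Omega(\sqrt n/\log n))$ queries (Theorem 2).
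2. We show that the diffusion underlying the four algorithms of Li et al. has exponent $O(1/B)$, for every friction and even from a stationary start (Theorem 3).
3. We give a dimension-free algorithm with exponent $\Omega(1/\sqrt{B\log B})$ (Theorem 4). Up to this logarithm, the exponent of the diffusion can be improved to $1/\sqrt B$ and no further. The result counts queries, and computation between queries is unrestricted.

### 1.2 Related work

The Poisson equation analysis behind (1) follows Chen et al. (2015). Lu et al. (2025) obtained MSE bounds for variance-reduced samplers under strong convexity. For non-log-concave sampling, Ge et al. (2018) and He and Zhang (2025) proved exponential query lower bounds by hiding a mode in an adversarial potential.

The closest earlier work is arXiv:2612.35381. It shows that order $(1+\Lambda)e^{\Lambda^2/8}$ value queries are necessary and sufficient, in the worst case, to sample a $\Lambda$-Lipschitz tilt of a Gaussian. For data drawn from the model, importance sampling from the prior costs $e^{O(B)}$ by the entropy criterion of Chatterjee and Diaconis (2018); see also Agapiou et al. (2017). We know of no earlier dimension-free bound for this class that is subexponential in $B$, nor of a lower bound at the scale $\sqrt B$.

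Several of our tools are borrowed. Polynomial surrogates for Bayesian inversion were analyzed by Marzouk and Xiu (2009), and we fit ours by the low-degree method of Linial et al. (1993). Our dimension reduction adapts ideas of Klartag and Regev (2011) and Ghazi et al. (2018). The cells in Theorem 1 resemble the threshold rounding of Karger et al. (1998). The example in Theorem 2 is a variant of the spiked tensor model of Richard and Montanari (2014).

## 2 Preliminary

Let the prior be $\gamma=\mathrm N(0,I_d)$. A *model* is a map $F=(t_1,\dots,t_n):\mathbb R^d\to\mathbb R^n$ whose coordinates are $C^1$ and $G$-Lipschitz. One may think of $t_i(\theta)$ as the output of a network on the $i$-th input. We write $B=nG^2$.

The data are generated by drawing $\theta^*\sim\gamma$ and then independent responses $y_i\sim\Pr(\cdot\mid t_i(\theta^*))$. We use two of the likelihoods from the experiments of Li et al.:

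- *Classification:* $y_i\in\{\pm1\}$ and $\Pr(y\mid t)=1/(1+e^{-yt})$.
- *Regression:* $y_i\sim\mathrm N(t,1)$.

Let $f_i(\theta)=-\log\Pr(y_i\mid t_i(\theta))$. In classification, $f_i$ is $G$-Lipschitz, and $f_i(\theta)$ and $t_i(\theta)$ determine each other. If $\nabla t_i$ is $L_0$-Lipschitz, then $f_i$ is $(L_0+G^2/4)$-smooth.

An algorithm knows $n,d,G,y$ and a test function $\phi$ with $|\phi|\le1$. It chooses at most $T$ query points adaptively and returns an estimate $\hat\phi$ of $\bar\phi=\mathbb E[\phi(\theta^*)\mid y]$. Its MSE is $\mathbb E(\hat\phi-\bar\phi)^2$, averaged over the data and its own randomness. A lower bound on this average also limits guarantees that hold for every dataset.

In our lower bounds, a query at $\theta$ reveals the germ of all $n$ functions at $\theta$, including their values and gradients. So $T$ iterations of SVRG-HMC, SAGA-HMC or their second-order variants use at most $T$ queries, for any batch size. Our algorithm uses only the values $F(\theta)$, at the cost of one pass over the data per query.

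The letters $c,C$ denote positive absolute constants, and $|\cdot|$ is the Euclidean norm.

## 3 Lower Bounds on the Mean-Squared Error

Throughout this section, the likelihood is the classification likelihood and $\phi(\theta)=\tanh\theta_1$. All proofs are in Appendix A.

### 3.1 Arbitrary algorithms

**Theorem 1.** *Let $\min\{n,B\}\ge C$ and $1\le T\le e^{cn}$. There is a dimension $d\le C(1+\log T)^3$ such that every algorithm making $T$ queries has*
$$\mathbb E(\hat\phi-\bar\phi)^2\ge c\,T^{-C/\sqrt B}$$
*on some model whose terms $f_i$ are $G$-Lipschitz and $G^2\sqrt n$-smooth.*

The construction assigns a random codeword to each of polynomially many (in $T$) cells. With probability $T^{-O(1/\sqrt B)}$, the parameter $\theta^*$ lies deep enough in its cell for the responses to identify the codeword. Each query reveals at most one codeword.

Taking $T=\lfloor e^{cn}\rfloor$ gives the comparison with (1).

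**Corollary 1.** *Fix $G$ and let $n\to\infty$. Suppose that an algorithm guarantees MSE at most $KT^{-\alpha}$ for all $T$ on these models. If $\alpha>0$ is a constant, such as $4/5$, then $K=e^{\Omega(n)}$. If $K$ is polynomial in $n,d,L$, then $\alpha=O(1/\sqrt B)$.*

Hence the Lipschitz and smoothness conditions alone cannot give (1) with a moderate constant, and no change of gradient estimator or integrator can achieve this.

The smoothness constant in Theorem 1 grows with $n$. At constant accuracy, this growth can be removed.

**Theorem 2.** *Fix $G,L>0$ and put $\mu=\min\{G,L/2,1\}$. For all large $n$, let $d=\lfloor c\mu\sqrt n/\log n\rfloor$. Every algorithm making at most $e^{d/4}$ queries has MSE at least $1/2000$ on some model in dimension $d$ whose terms $f_i$ are $G$-Lipschitz and $L$-smooth.*

### 3.2 Hamiltonian Monte Carlo

Let $f(\theta)=\sum_if_i(\theta)+|\theta|^2/2$. The algorithms of Li et al. discretize the diffusion
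$$\mathrm d\theta=p\,\mathrm du,\qquad \mathrm dp=-\nabla f(\theta)\,\mathrm du-Dp\,\mathrm du+\sqrt{2D}\,\mathrm d\mathcal W \tag{2}$$
over the time horizon $\tau=Th$, where $\mathcal W$ is a Brownian motion. The term $1/(Th)$ in (1) is the error of the diffusion itself.

**Theorem 3.** *Let $\min\{n,B\}\ge C$. There is a one-dimensional model, with $G$-Lipschitz and $(G+G^2/4)$-smooth terms, for which the following holds. For every $D>0$ and $1\le\tau\le e^{cn}$, the stationary solution of (2) satisfies*
$$\mathbb E\Big(\frac1\tau\int_0^\tau\phi(\theta(u))\,\mathrm du-\bar\phi\Big)^2\ge c\,\tau^{-144/B}.$$

## 4 An Algorithm with a Nearly Optimal Exponent

Algorithm 1 restricts the model to a random image of a discrete cube whose dimension does not depend on $d$. It fits a low-degree polynomial to $F$ on this cube and samples from the posterior of the fitted model. An importance weight then corrects the sample. For $s\in\{\pm1\}^R$ and $I\subseteq[R]$, write $\chi_I(s)$ for the product of the entries of $s$ indexed by $I$.

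> **Algorithm 1: Cube-IS**
>
> 1. Given an integer $\lambda\ge1$, set $\delta=\frac12\sqrt{(\log B)/B}$, $R=\lceil\lambda B^2\rceil$, $k=\lceil\lambda/\delta\rceil$ and $N=\sum_{j\le k}\binom Rj$.
> 2. Set $m=\lceil3e^\lambda N/\delta\rceil$, $M=\exp(90\lambda B\delta+133\lambda)$ and $J=\lceil e^{2\lambda}M\rceil$.
> 3. For $j=1,\dots,J$, independently:
>    - Draw $W\in\mathbb R^{d\times R}$ with independent $\mathrm N(0,1/R)$ entries, and independent uniform $s_0,\dots,s_m\in\{\pm1\}^R$.
>    - Query $F(Ws_0),\dots,F(Ws_m)$. For $|I|\le k$, set $a_I=\frac1m\sum_{l=1}^m\big(F(Ws_l)-F(Ws_0)\big)\chi_I(s_l)$.
>    - Define $\hat F(s)=F(Ws_0)+\sum_{|I|\le k}(1-2\delta)^{|I|}a_I\chi_I(s)$ and $\hat Z=2^{-R}\sum_s\Pr(y\mid\hat F(s))$.
>    - Draw $s$ with probability proportional to $\Pr(y\mid\hat F(s))$, and query $F(Ws)$.
>    - Set $\theta^{(j)}=Ws$ and $\omega_j=\hat Z\,\Pr(y\mid F(Ws))/\Pr(y\mid\hat F(s))$.
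> 4. Return $\hat\phi=\sum_j\omega_j\phi(\theta^{(j)})\big/\sum_j\omega_j$.

**Theorem 4.** *Let $B\ge3$. For every classification or regression model, in any dimension, Algorithm 1 makes at most $\exp(C\lambda\sqrt{B\log B})$ queries and has MSE at most $136e^{-\lambda}$. Consequently, for every budget $T\ge1$, one can achieve*
$$\mathbb E(\hat\phi-\bar\phi)^2\le400\,T^{-c/\sqrt{B\log B}}.$$

The posterior may occupy a set of prior mass $e^{-\Theta(B)}$, while the polynomial may be inaccurate on a much larger set. The proof gets around this by using that $\hat F$ defines a normalized model for $y$. Its marginal likelihood is unlikely to exceed the true one by much, however bad the fit is elsewhere. Accuracy is therefore needed only at $\theta^*$, which is a typical draw from the prior.

Theorems 1 and 4 combine as follows.

**Corollary 2.** *Let $\mathsf R(T)$ be the minimax MSE with $T$ queries, over all dimensions, classification models and test functions with $|\phi|\le1$. If $\min\{n,B\}\ge C$ and $1\le T\le e^{cn}$, then*
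$$c\,T^{-C/\sqrt B}\le\mathsf R(T)\le400\,T^{-c/\sqrt{B\log B}}.$$
*For fixed $G$ and large $n$, a sufficiently small constant MSE thus takes between $\exp(cG\sqrt n)$ and $\exp(CG\sqrt{n\log n})$ queries.*

## 5 Conclusion

For nonconvex Bayesian classification with data drawn from the model, the best uniform MSE exponent is $1/(G\sqrt n)$ up to a logarithm, for budgets up to $e^{cn}$. The Hamiltonian diffusion has a quadratically smaller exponent.

We have not closed the gap of $\sqrt{\log B}$. Our algorithm also sums over $2^R$ cube points between queries, so it is not efficient in running time. Finally, it relies on a known response distribution to normalize the fitted model. We do not know whether the same upper bound holds for arbitrary Lipschitz likelihoods accessed only at the observed data.

## A Missing Proofs

Write $q$ and $Q$ for the standard normal density and upper tail. We use $q(a)/(2a)\le Q(a)\le q(a)/a$ for $a\ge1$, and $Q(x)\ge q(x+1)$ for $x\ge0$. In classification, $\mathbb E[y\mid t]=\tanh(t/2)$, which is at least $t/3$ for $t\in[0,1]$.

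### A.1 Proof of Theorem 1

Both oracle lower bounds use random models of the form
$$t_i(\theta)=\langle\xi_i,w(\theta)\rangle.$$
Here $w$ is a fixed map with finitely many coordinates, and all entries of $\xi=(\xi_1,\dots,\xi_n)$ are i.i.d. and symmetric. Let $S(\theta)$ be the set of coordinates of $w$ that do not vanish identically near $\theta$.

**Lemma 1.** *Suppose that $\mathbb P(S(\theta^*)\cap S(\theta)\ne\emptyset)\le\beta$ for every fixed $\theta$. Suppose also that some function $\Psi(\xi,y)\in[-1,1]$ satisfies $\mathbb E[\Psi\phi(\theta^*)]\ge\rho\ge0$. Then every algorithm making $T$ queries has MSE at least $(\rho^2-2T\beta)_+^2$, on average over $\xi$.*

*Proof.* We may assume that $|\hat\phi|\le1$. Since $\bar\phi=\mathbb E[\phi(\theta^*)\mid\xi,y]$,
$$\mathbb E[\bar\phi\,\phi(\theta^*)]=\mathbb E\bar\phi^2\ge(\mathbb E[\Psi\bar\phi])^2=(\mathbb E[\Psi\phi(\theta^*)])^2\ge\rho^2.$$

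Form $\xi^0$ by replacing the entries of each $\xi_i$ indexed by $S(\theta^*)$ with fresh copies. Given $\theta^*$, the responses depend on $\xi$ only through the replaced entries. By symmetry, they are independent uniform signs. Hence $(\xi^0,y)$ is independent of $\theta^*$.

Run the algorithm on $(\xi^0,y)$ with the same random seed, and call its output $\hat\phi^0$. Its queries and output are independent of $\theta^*$. Since $\phi$ is odd, $\mathbb E[\hat\phi^0\phi(\theta^*)]=0$.

The two runs coincide unless some query $\theta$ of the second run has $S(\theta)\cap S(\theta^*)\ne\emptyset$. This has probability at most $T\beta$, so $\mathbb E[\hat\phi\,\phi(\theta^*)]\le2T\beta$. Therefore
$$\big(\mathbb E(\hat\phi-\bar\phi)^2\big)^{1/2}\ge\mathbb E[(\bar\phi-\hat\phi)\phi(\theta^*)]\ge\rho^2-2T\beta.\qquad\square$$

**Parameters.** Let $a_0\ge3$ be a large absolute constant, and set
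$$a^2=a_0^2+4\log T,\qquad \eta=\frac{12a}{\sqrt n},\qquad r=\frac{2\eta}G=\frac{24a}{\sqrt B},\qquad m=\Big\lfloor\frac1{60Q(a)}\Big\rfloor.$$
The hypotheses allow us to assume that $\eta\le1$ and $168/\sqrt B\le1/16$. In particular, $3r+1/a\le a$. We also have $1/(120Q(a))\le m\le ae^{a^2/2}$.

Take $d=1+\lceil4a^6\rceil$. Hoeffding's inequality and a union bound, applied to random sign vectors, give unit vectors $u_1,\dots,u_m\perp e_1$ with $|\langle u_j,u_l\rangle|\le a^{-2}$ for $j\ne l$.

**The model.** For $\alpha=(j,\pm)$, define the closed convex set
$$A_\alpha=\{\theta:\ \pm\theta_1\ge1+r,\ \ \langle u_j,\theta\rangle\ge a+3r,\ \ \langle u_l,\theta\rangle\le a\text{ for all }l\ne j\}.$$
Let $U_\alpha$ be its closed $r$-neighborhood. The sets $U_\alpha$ are pairwise disjoint. On $U_{(j,\pm)}$ we have $\pm\theta_1\ge1$ and $\langle u_j,\theta\rangle\ge a$. Put
$$w_\alpha(\theta)=\eta\big(1-\operatorname{dist}(\theta,A_\alpha)^2/r^2\big)_+^2,$$
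and let the entries of $\xi$ be uniform signs. With $\Pi_\alpha$ the projection onto $A_\alpha$,
$$\nabla w_\alpha(\theta)=-\frac{4\eta}{r^2}\big(1-\operatorname{dist}(\theta,A_\alpha)^2/r^2\big)_+(\theta-\Pi_\alpha\theta).$$
The map $\theta\mapsto\theta-\Pi_\alpha\theta$ is 1-Lipschitz. So $|\nabla w_\alpha|\le2\eta/r=G$, and $\nabla w_\alpha$ has Lipschitz constant at most $12\eta/r^2=G\sqrt B/(4a)$.

The supports are disjoint, so every $t_i$ obeys the same bounds. Thus $f_i$ is $G$-Lipschitz and $G^2\sqrt n$-smooth. Disjointness also gives the first hypothesis of Lemma 1, with $\beta=Q(a)\le e^{-a^2/2}$.

**Mass of the cells.** Condition on a value of $\langle u_j,\theta^*\rangle$ in $[a+3r,\,a+3r+1/a]\subseteq[a,2a]$. Each other projection $\langle u_l,\theta^*\rangle$ is then Gaussian, with mean at most $2/a$ and variance at most 1. It exceeds $a$ with probability at most $Q(a-2/a)\le4e^2Q(a)\le30Q(a)$. So with probability at least $1/2$, none of them does.

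The coordinate $\theta_1^*$ is independent of these projections. For $A=\bigcup_\alpha A_\alpha$ we obtain
$$\gamma(A)\ge m\,Q(1+r)\,\frac{q(a+3r+1/a)}a\ge\frac{Q(1+r)}{120}\,e^{-6ar-2}\ge c_1e^{-7ar}=c_1e^{-168a^2/\sqrt B},$$
where $c_1>0$ does not depend on $a_0$.

**The decoder.** Call $\alpha$ *selected* if $\sum_iy_i\xi_{i\alpha}>n\eta/6$. If exactly one index is selected, let $\Psi$ be its sign. Otherwise let $\Psi=0$.

Given $\theta^*$, the summands are independent signs. Their mean is zero if $\theta^*\notin U_\alpha$, and at least $\eta/3$ if $\theta^*\in A_\alpha$. Selecting $\alpha$ in the first case, or failing to select it in the second, has probability at most $e^{-n\eta^2/72}=e^{-2a^2}$ by Hoeffding's inequality. The probability of any such error is at most $2me^{-2a^2}\le e^{-a^2}$.

When no error occurs, $\Psi\phi(\theta^*)\ge\tanh(1)\mathbf 1_A(\theta^*)$. Hence, for large $a_0$,
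$$\mathbb E[\Psi\phi(\theta^*)]\ge\tfrac34\gamma(A)-2e^{-a^2}\ge\rho:=\tfrac12c_1e^{-168a^2/\sqrt B}.$$

Since $\rho\ge\frac12c_1e^{-a^2/16}$, a large $a_0$ also ensures that $2T\beta\le2e^{-a^2/4}\le\rho^2/2$. By Lemma 1, some realization of $\xi$ gives MSE at least $\rho^4/4\ge cT^{-C/\sqrt B}$. $\square$

### A.2 Proof of Theorem 2

**The model.** Fix a smooth curve $v$ of unit vectors in $\mathbb R^3$ as follows. It equals $e_1$ on $(-\infty,-\frac14]$, equals $e_2$ on $[-\frac18,\frac18]$, and equals $e_3$ on $[\frac14,\infty)$. In between, it rotates in the planes spanned by $e_1,e_2$ and by $e_2,e_3$, respectively.

Let $u(\theta)=v(\theta_1)\otimes\dots\otimes v(\theta_d)$ and $w=\sigma u$, with $\sigma$ chosen below. Let the $\xi_i$ be standard Gaussian tensors.

The sets $S(\theta)$ and $S(\theta^*)$ are disjoint if some coordinate has $\theta_l\ge0$ and $\theta_l^*<-\frac14$, or has $\theta_l\le0$ and $\theta_l^*>\frac14$. We may therefore take $\beta=(1-Q(\frac14))^d\le0.6^d$.

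**Regularity.** For a tensor $X$, let $\|X\|$ be the supremum of $|\langle X,z_1\otimes\dots\otimes z_d\rangle|$ over unit vectors $z_l\in\mathbb C^3$. Take a $1/(2d)$-net of size at most $(1+4d)^6$ in each factor. By multilinearity, $\|X\|$ is at most twice the maximum over the product net. For a standard Gaussian tensor, a union bound gives
$$\mathbb P(\|X\|>\Lambda)\le e^{-d},\qquad \Lambda=C\sqrt{d\log d}. \tag{3}$$

For a unit vector $z\in\mathbb R^d$, consider the polynomial
$$P(x)=\Big\langle X,\ \bigotimes_l\big(v(\theta_l)+xz_lv'(\theta_l)\big)\Big\rangle.$$
Since $v\perp v'$, we have $|P(x)|\le e^{\|v'\|_\infty^2/2}\|X\|$ on the complex unit circle. Cauchy's estimate bounds $|P'(0)|$ and $|P''(0)|$ by a constant times $\|X\|$.

The first derivative of $\langle X,u(\theta)\rangle$ in direction $z$ is $P'(0)$. The second derivative differs from $P''(0)$ by at most $\sum_lz_l^2\|v''\|_\infty\|X\|$. So both are at most $C_1\|X\|$ in absolute value, for an absolute constant $C_1\ge1$.

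Set $\sigma=\mu/(C_1\Lambda)\le1$. Outside an event of probability $ne^{-d}=o(1)$, every $t_i$ is $\mu$-Lipschitz and $\mu$-smooth. Every $f_i$ is then $G$-Lipschitz and $L$-smooth.

**The decoder.** Choose the constant in the definition of $d$ small enough that $\sqrt n\,\sigma\ge100\Lambda$. Define
$$Y(\theta)=\Big\langle\sum_iy_i\xi_i,\ u(\theta)\Big\rangle,\qquad \Psi=\operatorname{sign}\Big(\max_{\theta_1\ge0}Y(\theta)-\max_{\theta_1\le0}Y(\theta)\Big).$$

Condition on $\theta^*$, and let $\zeta_i=\langle\xi_i,u(\theta^*)\rangle\sim\mathrm N(0,1)$. The variables $y_i\zeta_i$ are independent with variance at most 1. Their mean is $\mathbb E[\zeta_i\tanh(\sigma\zeta_i/2)]\ge2Q(1)\sigma/3\ge\sigma/10$. By Chebyshev's inequality, $Y(\theta^*)\ge n\sigma/20\ge5\sqrt n\,\Lambda$ with probability $1-o(1)$.

The components of the $\xi_i$ orthogonal to $u(\theta^*)$ are independent of $y$. So on the set $\{\theta:u(\theta)\perp u(\theta^*)\}$, the process $Y$ has the law of $\sqrt n\langle X,u(\cdot)\rangle$. By (3), it is at most $\sqrt n\,\Lambda$ there with probability $1-o(1)$.

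If $|\theta_1^*|\ge\frac14$, this set contains the half-space $\{\theta_1\theta_1^*\le0\}$. On the two events above we then have $\Psi=\operatorname{sign}\theta_1^*$. Thus, for large $n$,
$$\mathbb E[\Psi\phi(\theta^*)]\ge2Q(1)\tanh1-\tfrac14\,\mathbb P\big(|\theta_1^*|<\tfrac14\big)-o(1)\ge\tfrac16.$$

For $T\le e^{d/4}$ we have $T\beta=o(1)$. Lemma 1 gives an average MSE of at least $1/1296-o(1)$ for the output clipped to $[-1,1]$. The models that fail the regularity bounds contribute at most $4ne^{-d}$ to this average. Some admissible model therefore has MSE at least $1/2000$. $\square$

### A.3 Proof of Theorem 3

Let $\psi$ be even, with $\psi=0$ on $[-2,2]$ and $\psi'(\theta)=\min\{1,\theta-2\}$ for $\theta\ge2$. Then $\psi(\theta)\ge|\theta|-3$. Set $t_i=G\psi$ for all $i$. The posterior is symmetric, so $\bar\phi=0$.

Let $a^2=a_0^2+\log\tau$ and $\eta=12a/\sqrt n$. The hypotheses allow us to assume that $\eta\le1$ and $B\ge144$. Consider the event $E=\{\sum_iy_i>n\eta/6\}$. Hoeffding's inequality gives
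$$\mathbb P(E\mid\theta^*)\le e^{-2a^2}\ \text{ if }|\theta^*|\le2,\qquad \mathbb P(E^c\mid\theta^*)\le e^{-2a^2}\ \text{ if }\theta^*\ge3+\eta/G.$$

By stationarity, $(\theta(u),y)$ has the law of $(\theta^*,y)$ at each time $u$, and $p(u)$ is an independent standard normal variable. A path that goes from above 3 down to 1 must cover the interval $[1,2]$. The probability that $E$ holds and such a crossing occurs is therefore at most
$$\mathbb E\int_0^\tau\mathbf 1_E\,\mathbf 1\{\theta(u)\in[1,2]\}\,|p(u)|\,\mathrm du\le\tau e^{-2a^2}.$$

So the path stays above 1 with probability at least $Q(3+12a/\sqrt B)-(1+\tau)e^{-2a^2}$. The first term is at least $c_2e^{-144a^2/B}\ge c_2e^{-a^2}$ for an absolute constant $c_2>0$. The second is at most $2e^{-a_0^2}e^{-a^2}$. For large $a_0$, the difference is at least $c\tau^{-144/B}$. On this event, the time average is at least $\tanh1$. $\square$

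### A.4 Proof of Theorem 4

Both likelihoods are exponential families in $t$ whose log-partition function $\mathcal A$ has $\mathcal A''\le1$. Moreover, $\int\Pr(y\mid t)^2/\Pr(y\mid t')\,\mathrm dy=\exp(\mathcal A(2t-t')-2\mathcal A(t)+\mathcal A(t'))$. Hence, for $x,x'\in\mathbb R^n$,
$$\mathbb E_{y\sim\Pr(\cdot\mid x)}\frac{\Pr(y\mid x)}{\Pr(y\mid x')}\le e^{|x-x'|^2}. \tag{4}$$

Write $\|\cdot\|_\lambda$ for the $L^\lambda$ norm. Markov's inequality gives $\mathbb P(|X|>e\|X\|_\lambda)\le e^{-\lambda}$.

**Lemma 2.** *Let $\theta,\theta'$ be jointly Gaussian, each with law $\gamma$, with cross-covariance $(\cos\alpha)I_d$ for some $\alpha\in[0,\pi]$. For every integer $\lambda\ge1$,*
$$\big\||F(\theta)-F(\theta')|^2\big\|_\lambda\le\alpha^2\lambda B.$$

*Proof.* We use the Maurey–Pisier interpolation (Pisier, 1986). Let $x(u)=\theta\cos u+z\sin u$, with $z\sim\gamma$ independent of $\theta$. The velocity $\dot x(u)$ is standard Gaussian and independent of $x(u)$. Therefore
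$$\Big\|\sum_i\langle\nabla t_i(x(u)),\dot x(u)\rangle^2\Big\|_\lambda\le nG^2\big((2\lambda-1)!!\big)^{1/\lambda}\le\lambda B.$$
Integrate the derivative of $F(x(u))$ over $[0,\alpha]$ and apply Minkowski's inequality in $L^{2\lambda}$. $\square$

For each fixed $s$, the vector $Ws$ has law $\gamma$. If $s$ and $s'$ differ in $H$ entries, then $Ws$ and $Ws'$ have correlation $\cos\alpha=1-2H/R$. This gives $\alpha^2\le\pi^2H/R$.

**Lemma 3.** *Let $s$ be uniform on the cube and independent of $W,s_0,\dots,s_m$. With probability at least $1-2e^{-\lambda}$,*
$$|F(Ws)-\hat F(s)|^2\le90\lambda B\delta.$$

*Proof.* Expand $F(Ws)=\sum_Ib_I\chi_I(s)$. Let $s'$ be obtained by flipping each entry of $s$ independently with probability $\delta$, and put
$$\tilde F(s)=\mathbb E[F(Ws')\mid W,s]=\sum_I(1-2\delta)^{|I|}b_I\chi_I(s).$$

*Smoothing error.* The number $H$ of flips satisfies $\mathbb EH^\lambda\le\prod_{j=0}^{\lambda-1}(\delta R+j)\le(2\delta R)^\lambda$, because $\delta R\ge\lambda$. Lemma 2 and Jensen's inequality give
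$$\big\||F(Ws)-\tilde F(s)|^2\big\|_\lambda\le20\lambda B\delta. \tag{5}$$
So this squared error exceeds $55\lambda B\delta$ with probability at most $e^{-\lambda}$.

*Truncation error.* The same argument with first moments, followed by Parseval's identity, gives
$$\mathbb E\sum_I\big(1-(1-2\delta)^{|I|}\big)^2|b_I|^2\le20B\delta.$$
For $|I|>k$ we have $(1-2\delta)^{|I|}\le e^{-2\lambda}$. The terms of $\tilde F$ of degree above $k$ thus have total mean square at most
$$\frac{e^{-4\lambda}}{(1-e^{-2})^2}\,20B\delta\le2e^{-\lambda}B\delta.$$

*Estimation error.* Given $W$ and $s_0$, each $a_I$ is an unbiased estimate of the corresponding coefficient of $F(Ws)-F(Ws_0)$. By Lemma 2, $\mathbb E|F(Ws)-F(Ws_0)|^2\le\pi^2B/2\le5B$. The $N$ estimated coefficients therefore have total mean-square error at most $5BN/m\le2e^{-\lambda}B\delta$.

By orthogonality, $\mathbb E|\tilde F(s)-\hat F(s)|^2\le4e^{-\lambda}B\delta$. This squared error exceeds $4B\delta$ with probability at most $e^{-\lambda}$. The lemma follows because $(\sqrt{55}+2)^2\le90$. $\square$

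**The planted experiment.** Draw $\Omega=(W,s_0,\dots,s_m)$ as in the algorithm. Draw $s$ uniformly and independently, and then draw $y\sim\Pr(\cdot\mid F(Ws))$. The pair $(Ws,y)$ has the law of $(\theta^*,y)$. The density of $y$, and its conditional density given $\Omega$, are
$$Z(y)=\int\Pr(y\mid F(\theta))\,\mathrm d\gamma(\theta),\qquad Z_W(y)=2^{-R}\sum_s\Pr(y\mid F(Ws)).$$

Let $\mathsf P_y$ be the conditional law of $(\Omega,s)$ given $y$. Under $\mathsf P_y$, the point $Ws$ follows the posterior. Let $\mathsf Q_y$ be the law of $(\Omega,s)$ in one round of the algorithm. Comparing densities gives
$$\varrho:=\frac{\mathrm d\mathsf P_y}{\mathrm d\mathsf Q_y}=\frac{\omega}{Z}=\frac{\Pr(y\mid F(Ws))}{\Pr(y\mid\hat F(s))}\cdot\frac{\hat Z}{Z_W}\cdot\frac{Z_W}Z. \tag{6}$$

**Lemma 4.** *In the planted experiment, $\mathbb P(\varrho>M)\le8e^{-\lambda}$.*

*Proof.* We bound the three factors in (6).

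*First factor.* By Lemma 3, (4) and Markov's inequality, it exceeds $\exp(90\lambda B\delta+\lambda)$ with probability at most $3e^{-\lambda}$.

*Second factor.* The function $\hat F$ depends only on $\Omega$, so $\hat Z$ is a probability density in $y$. Hence $\mathbb E[\hat Z/Z_W\mid\Omega]=1$, and this factor exceeds $e^\lambda$ with probability at most $e^{-\lambda}$.

*Third factor.* Put $g_y(\theta)=\Pr(y\mid F(\theta))/Z(y)$. For an independent $\theta'\sim\gamma$, write
$$g_y(Ws)=\frac{\Pr(y\mid F(Ws))}{\Pr(y\mid F(\theta'))}\,g_y(\theta').$$
By Lemma 2, $|F(Ws)-F(\theta')|^2\le7\lambda B$ except with probability $e^{-\lambda}$. Also $\mathbb E g_y(\theta')=1$. Using (4), Markov's inequality twice, and $7\lambda B+2\lambda\le8\lambda B$, we get
$$\mathbb P\big(g_y(Ws)>e^K\big)\le3e^{-\lambda},\qquad K=8\lambda B. \tag{7}$$

Now fix $y$. Let $\tilde g=g_y\mathbf 1\{g_y\le e^K\}$ and $V(W)=2^{-R}\sum_s\tilde g(Ws)$. For standard Gaussian vectors $\theta,\theta'$ with correlation $\kappa$, hypercontractivity (Nelson, 1973) states that
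$$\mathbb E[\tilde g(\theta)\tilde g(\theta')]\le\|\tilde g\|_{L^{1+|\kappa|}(\gamma)}^2.$$
The right side is at most $e^{2K|\kappa|}$, since $\tilde g\le e^K$ and $\int\tilde g\,\mathrm d\gamma\le1$.

Take $\kappa=\langle s,s'\rangle/R$ for independent uniform $s,s'$. With $W$ under its unconditioned Gaussian law,
$$\mathbb E_WV(W)^2\le\mathbb Ee^{2K|\kappa|}\le2e^{2K^2/R}\le2e^{128\lambda}.$$
Under the same law, $\mathbb E_W[Z_W/Z]=1$. The Cauchy–Schwarz and Markov inequalities give
$$\mathsf P_y\big(g_y(Ws)\le e^K,\ Z_W/Z>e^{131\lambda}\big)=\mathbb E_W\big[V(W)\mathbf 1\{Z_W/Z>e^{131\lambda}\}\big]\le\sqrt{2e^{-3\lambda}}\le e^{-\lambda}.$$
Together with (7), this shows that the third factor exceeds $e^{131\lambda}$ with probability at most $4e^{-\lambda}$.

The three thresholds multiply to $M$, and the failure probabilities sum to $8e^{-\lambda}$. $\square$

**Error of the weighted average.** We use the truncation argument of Chatterjee and Diaconis (2018). Fix $y$. For a bounded function $u$, let $\mathcal I(u)=J^{-1}\sum_j\varrho_ju(\theta^{(j)})$. Its mean is the posterior expectation of $u$.

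Split each term according to whether $\varrho_j\le M$. The first part of the sum has variance at most $\|u\|_\infty^2M/J$. The second has $L^1$ norm at most $\|u\|_\infty\mathsf P_y(\varrho>M)$. Hence
$$\mathbb E\big|\mathcal I(u)-\mathbb E\,\mathcal I(u)\big|\le\|u\|_\infty\,\epsilon_y,\qquad \epsilon_y=\sqrt{M/J}+2\mathsf P_y(\varrho>M).$$

The identity
$$\hat\phi-\bar\phi=\mathcal I(\phi-\bar\phi)+(\hat\phi-\bar\phi)\big(1-\mathcal I(1)\big)$$
and the bound $|\hat\phi-\bar\phi|\le2$ give $\mathbb E[|\hat\phi-\bar\phi|\mid y]\le4\epsilon_y$. Averaging over $y$ and applying Lemma 4,
$$\mathbb E(\hat\phi-\bar\phi)^2\le8\,\mathbb E\epsilon_y\le8(e^{-\lambda}+16e^{-\lambda})=136e^{-\lambda}.$$

**Number of queries.** The algorithm makes $J(m+2)$ queries. We have $k\le4\lambda\sqrt{B/\log B}\le R$ and $eR/k\le B^3$. So
$$\log N\le k\log(eR/k)\le12\lambda\sqrt{B\log B}.$$
Since $B\delta=\frac12\sqrt{B\log B}$, it follows that $\log(J(m+2))\le C\lambda\sqrt{B\log B}$.

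Given a budget $T$, take $\lambda=\lfloor\log T/(C\sqrt{B\log B})\rfloor$, and return $0$ if $\lambda=0$. Since $136e<400$, the MSE is at most $400\,T^{-1/(C\sqrt{B\log B})}$. $\square$
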